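# A Short Proof of Safety Index Feasibility Using Gaussian Process Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safeguard for reinforcement learning (RL) is useful only if some admissible control passes its safety test. Zhao, He and Liu gave a design rule that ensures this when the dynamics are learned offline as a Gaussian process. We give a short, self-contained proof of their feasibility theorem and of its extension from a grid to all states. The proof needs (i) one rearrangement of the design rule and (ii) the fact that conditioning does not increase the variance of a Gaussian increment. It also removes the sample size and the inverse Gram matrix from the variance margin. We prove the theorem in the form that the original proof establishes, and show that the printed wording differs in two ways, which make it vacuous or, if only the first is repaired, false.

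## 1. Introduction

An RL agent that trains on a physical system must respect state constraints while it is still exploring. Energy-based safeguards enforce such constraints through a scalar function of the state, the *safety index*, and reject controls that would leave the index too high (Liu and Tomizuka, 2014). When controls are bounded and the dynamics are learned, a safeguard might reject every control.

Zhao, He and Liu (2023), cited below as ZHL, exclude this possibility for Gaussian process (GP) models. Their main theorem (Theorem 6 in the published numbering) prescribes a grid, a dataset and a safety index such that every grid state has a safe control with an explicit margin. Their Theorem 7 spends this margin to cover all states. The argument occupies six appendix subsections. Its main technical step is a continuity estimate for the posterior variance, obtained from the matrix formula for that variance.

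This paper proves both theorems with one short lemma and one chain of inequalities. A continuity estimate is more than the argument needs, because the model is only ever compared with a training input, where its value is known exactly. The remaining uncertainty is therefore at most the *prior* uncertainty of the increment from that input. This bound treats all output coordinates together and requires no estimate of the Gram matrix.

We keep ZHL's choice of safe control, namely the one stored at a nearby grid state. The variance inequality is itself classical. Our contribution is the shorter derivation, the stronger theorem it yields, and two corrections to the statement. Appendix A credits earlier work, and Appendix B contains the proofs.

## 2. Problem Background

### 2.1 Notations

**Dynamics.** The state space $\mathcal X\subset\mathbb R^{n_x}$ and control space $\mathcal U\subset\mathbb R^{n_u}$ are nonempty and compact, and $\mathcal W=\mathcal X\times\mathcal U$. The system evolves by $x_{t+1}=f(x_t,u_t)$, where $f:\mathcal W\to\mathbb R^{n_x}$ is $L_f$-Lipschitz. All Lipschitz constants refer to the 1-norm.

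**Safety Specification.** A state is safe when $d(x)\ge d_{\min}$. The safety status $d$ and its rate $\dot d$ are functions on $\mathbb R^{n_x}$ with Lipschitz constants $L_d$ and $L_{\dot d}$. We write $L=L_d+L_{\dot d}$.

**Data.** A $\tau$-discretization consists of states $x_1,\dots,x_N\in\mathcal X$ such that every $x\in\mathcal X$ satisfies $\|x-x_i\|_1\le\tau$ for some $i$. The dataset stores one control $u_i\in\mathcal U$ at each $x_i$. We set
$$w_i=(x_i,u_i),\qquad y_i=f(w_i),\qquad \Delta_i=\dot d(y_i)-\dot d(x_i).$$

### 2.2 Preliminary

**Gaussian Process.** The prior is a centered $\mathbb R^{n_x}$-valued GP $G$ on $\mathcal W$. Each coordinate has covariance kernel $\kappa$, which is $L_\kappa$-Lipschitz in each argument. The coordinates may be correlated. We condition on the noise-free observations $G(w_i)=y_i$, whose joint covariance is assumed invertible.

Let $\mu_f(w)$ and $\Sigma_f(w)$ be the posterior mean and covariance of $G(w)$, and let $\sigma_f(w)=\operatorname{Tr}\big(\Sigma_f(w)^{1/2}\big)$. Since the observations are exact,
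$$\mu_f(w_i)=y_i,\qquad \sigma_f(w_i)=0. \tag{1}$$
The only other Gaussian fact we use is that, for jointly Gaussian vectors $Z$ and $Y$,
$$\operatorname{Cov}(Z\mid Y)\preceq\operatorname{Cov}(Z). \tag{2}$$
Indeed, the difference is $\operatorname{Cov}(Z,Y)\operatorname{Cov}(Y)^{-1}\operatorname{Cov}(Y,Z)$, which is positive semidefinite.

**Safety Index.** ZHL's design rule sets the offset of the index to $0$ and its exponent to $1$, so that
$$\phi=d_{\min}-d-k\dot d,\qquad k>1.$$
By the triangle inequality, $\phi$ is Lipschitz with constant $L_d+kL_{\dot d}\le kL$. Let $L_\phi$ be any Lipschitz constant of $\phi$ with $L_\phi\le kL$. ZHL take $L_\phi=kL$.

### 2.3 Problem Formulation

Fix $\delta\in(0,1)$. The confidence parameter $\beta_f\ge0$ is, by definition, a number such that with probability at least $1-\delta$,
$$\|f(w)-\mu_f(w)\|_1\le\beta_f\sigma_f(w)\quad\text{for all }w\in\mathcal W. \tag{3}$$
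As in ZHL, $\beta_f$ is an input to the design rule. Given $\eta>0$, the safeguard accepts the control $u$ at the state $x$ when
$$\mathbf U_f(x,u):=\phi(\mu_f(x,u))+L_\phi\beta_f\sigma_f(x,u)<\max\{\phi(x)-\eta,0\}. \tag{4}$$

**Challenges.** We must show that (a) at every grid state some control passes (4) with a margin, and (b) at every state some control passes (4), with $\mathbf U_f$ bounding the true next value of $\phi$.

## 3. Offline Safety Index Design

We first state the variance bound and then the design theorem. The last subsection compares the theorem with ZHL's printed wording.

### 3.1 Uncertainty Near a Sample

**Lemma 1 (Increment Bound).** *For every $w\in\mathcal W$ and every $i$,*
$$\sigma_f(w)\le n_x\sqrt{2L_\kappa\|w-w_i\|_1}.$$

Appendix B.1 proves the lemma. It says that one nearby sample controls the uncertainty, whatever the number and position of the other samples.

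### 3.2 Safety Index Design Theory

**Assumption 1 (Control Authority).** $\;a:=\inf_{x\in\mathcal X}\sup_{u\in\mathcal U}\big[\dot d(f(x,u))-\dot d(x)\big]>0$.

**Theorem 2 (Feasibility).** *Suppose Assumption 1 holds. Take any $C\ge1$ and put*
$$\tilde\sigma=n_x\sqrt{2L_\kappa C\tau},\qquad R=(1+L_f)\tau+2\beta_f\tilde\sigma .$$
*Suppose that the step size satisfies*
$$\tau\le\min\left\{1,\left[\frac{a}{2L\big(1+L_f+2\beta_fn_x\sqrt{2L_\kappa C}\big)}\right]^2\right\}, \tag{5}$$
*that the dataset satisfies*
$$\Delta_i>a/2\quad\text{for all }i, \tag{6}$$
*and that the gain satisfies*
$$k>\max\{1,\Upsilon_1,\dots,\Upsilon_N\},\qquad \Upsilon_i=\frac{\eta+d(x_i)-d(y_i)}{\Delta_i-LR}. \tag{7}$$
*Then:*

*(a) For every $i$,*
$$\mathbf U_f(x_i,u_i)<\phi(x_i)-\eta-L_\phi R.$$

*(b) On the event (3), and hence with probability at least $1-\delta$, every $x\in\mathcal X$ and every $i$ with $\|x-x_i\|_1\le\tau$ satisfy*
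$$\phi(f(x,u_i))\le\mathbf U_f(x,u_i)<\phi(x)-\eta .$$

The proof is in Appendix B.2. To recover ZHL's results, let $K=(\kappa(w_i,w_j))_{i,j}$ be the Gram matrix and choose
$$C=C_0:=1+N\|K^{-1}\|\max_{w,w'\in\mathcal W}\kappa(w,w').$$
Then $\tilde\sigma$ is their $\tilde\sigma_f$, and $L_\phi R$ is their margin. Conditions (5)–(7) are their (9)–(11), with the denominator of $\Upsilon_i$ taken from their proof (see Section 3.3). Since $\phi-\eta\le\max\{\phi-\eta,0\}$, part (a) gives their Theorem 6 and part (b) gives their Theorem 7.

**Remark 3.** The freedom to take $C=1$ matters when the grid is refined. Suppose that $n_x\ge2$, that $\mathcal X$ has positive volume, that $L_\kappa>0$, and that $\beta_f$ stays between two positive constants. With $C=1$, condition (5) holds for all sufficiently small $\tau$.

With $C=C_0$, it fails for all sufficiently small $\tau$. Indeed, $\|K^{-1}\|\ge1/\lambda_{\min}(K)\ge1/K_{11}$ in the spectral or Frobenius norm, so
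$$C_0\ge N\ge\operatorname{vol}(\mathcal X)/(2\tau)^{n_x}.$$
Thus $C_0\tau\to\infty$ as $\tau\to0$, whereas (5) requires $4L\beta_fn_x\sqrt{2L_\kappa C\tau}\le a$.

### 3.3 Relation to the Printed Statement

**Range of the Dynamics.** ZHL require $f(\mathcal W)\subset\mathcal X$, which contradicts Assumption 1. The continuous function $\dot d$ attains its maximum on the compact set $\mathcal X$. At a maximizer, no successor in $\mathcal X$ has larger $\dot d$, so $a\le0$. Read literally, their two theorems are therefore vacuously true. We make no use of this. Theorem 2 drops the requirement, and Section 5 shows that its hypotheses can be met.

**Denominator of $\Upsilon_i$.** ZHL's statement prints this denominator as
$$\Delta_i-L\big(\tau-L_f\tau-2\beta_fn_x\tilde\sigma\big). \tag{8}$$
Their proof (Appendix C.9) uses $\Delta_i-LR$, which it calls $\Omega$, and we follow the proof. The correction is necessary: Section 5 shows that both theorems are false with (8) once successors may leave $\mathcal X$.

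**Calibration.** ZHL's Lemma 2 states (3) one point at a time, while the error bounds they cite, and their use of them, are uniform. Our argument for a given state invokes (3) at a single point. A pointwise hypothesis thus gives (b) with probability at least $1-\delta$ for each state separately. Part (a) does not use (3).

## 4. Online Safeguard

Theorem 2 names a feasible control. If a search for a control near the RL agent's proposal fails, the safeguard can apply the control stored at the nearest grid state.

**Corollary 4 (One-Step Invariance).** *Under the hypotheses of Theorem 2, the following holds with probability at least $1-\delta$. Whenever $x_t\in\mathcal X$ and $\phi(x_t)\le0$, some control passes (4), and every control that passes (4) gives $\phi(x_{t+1})<0$.*

The proof is in Appendix B.3.

## 5. Worked Example

### 5.1 Double Integrator

Let $x=(p,v)$, $d=p$, $\dot d=v$ and $f(p,v,u)=(p+v,\,v+u)$. Take
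$$\tau=10^{-4},\qquad \mathcal X=\{x:\|x\|_1\le\tau\},\qquad \mathcal U=[-1,1],\qquad \eta=d_{\min}=2.$$
Then $L=L_f=2$ and $a=1$. The single state $x_1=0$ is a $\tau$-discretization. With $u_1=1$ we get $y_1=(0,1)$ and $\Delta_1=1$, so (6) holds.

Model the two coordinates independently with $\kappa(w,w')=\langle w,w'\rangle$. Then $L_\kappa=1$, $K=1$, $C_0\le3$, and
$$\mu_f(p,v,u)=(0,u),\qquad \sigma_f(p,v,u)=2\sqrt{p^2+v^2}.$$
Since $\|f-\mu_f\|_1\le|p|+2|v|\le2\sigma_f$, condition (3) holds surely with $\beta_f=2$. For $C=C_0$, the denominator in (5) is at most $4(3+8\sqrt6)<100$, so (5) holds. This gives $LR\le1/2$, as in Appendix B.2, and every $k>4$ satisfies (7).

### 5.2 Failure of the Printed Denominator

In this example (8) equals $1+2\tau+16\tilde\sigma>1$, and the numerator of $\Upsilon_1$ is $2$. The printed rule therefore permits $k=2$, that is, $\phi=2-p-2v$. For every $u\in\mathcal U$,
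$$\mathbf U_f(x_1,u)=2-2u\ \ge\ 0=\max\{\phi(x_1)-\eta,0\}.$$
No control passes (4) at the grid state, even without a margin.

## 6. Conclusion

Feasibility on the grid follows by clearing the denominator in the gain rule. Feasibility at all states then follows from the prior variance of one increment. This route recovers ZHL's guarantees and allows their data-dependent constant $C_0$ to be replaced by $1$.

One limitation remains. The guarantee applies while the state lies in $\mathcal X$, and it does not keep the state there. A guarantee for all time would need a further hypothesis near the boundary of $\mathcal X$.

## References

- F. Berkenkamp, M. Turchetta, A. P. Schoellig and A. Krause. Safe model-based reinforcement learning with stability guarantees. *NeurIPS*, 2017. arXiv:1705.08551.
- S. Curi, F. Berkenkamp and A. Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. *NeurIPS*, 2020. arXiv:2006.08684.
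- M. Kanagawa, P. Hennig, D. Sejdinovic and B. K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.
- A. Lederer, J. Umlauft and S. Hirche. Uniform error bounds for Gaussian process regression with application to safe control. *NeurIPS*, 2019a. arXiv:1906.01376.
- A. Lederer, J. Umlauft and S. Hirche. Posterior variance analysis of Gaussian processes with application to average learning curves. arXiv:1906.01404, 2019b.
- C. Liu and M. Tomizuka. Control in a safe set: Addressing safety in human-robot interactions. *ASME Dynamic Systems and Control Conference*, 2014.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
- C. K. I. Williams and F. Vivarelli. Upper and lower bounds on the learning curve for Gaussian processes. *Machine Learning*, 40, 2000.
- Z. Wu and R. Schaback. Local error estimates for radial basis function interpolation of scattered data. *IMA Journal of Numerical Analysis*, 13, 1993.
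- W. Zhao, T. He and C. Liu. Probabilistic safeguard for reinforcement learning using safety index guided Gaussian process models. *L4DC*, PMLR 211, 2023. arXiv:2210.01041.
- W. Zhao, T. He, F. Li and C. Liu. Implicit safe set algorithm for provably safe reinforcement learning. arXiv:2405.02754, 2024.

## Appendix A. Related Work

The work closest to this paper falls into three groups.

1. **Certificates checked on a grid.** Berkenkamp et al. (2017) extend a Lyapunov decrease condition from a grid to a continuous set, using Lipschitz continuity and a calibrated model. ZHL use this pattern for safety indices and add the rules for the dataset and the gain. The theorem, its margin and the choice of $u_i$ as the safe control are theirs, and inequality (9) below condenses their algebra. The later paper of Zhao et al. (2024) assumes a black-box simulator. We know of no earlier proof of the GP theorem other than ZHL's.

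2. **Variance bounds through the Gram matrix.** Lederer et al. (2019a) derive a modulus of continuity for the posterior standard deviation that involves $N\|K^{-1}\|$. ZHL prove a version of it in their Appendix C.3. In Appendix C.5 they extend it to vector outputs by adding a coordinate index to the input and discarding data. Lemma 1 replaces both steps. Separately, the triangle inequality in Section 2.2 replaces the mean value and Hölder argument of their Appendix C.8, since the theorem needs only exponent $1$.

3. **Local variance bounds.** The noise-free posterior standard deviation is the power function of kernel interpolation (see Kanagawa et al., 2018). It is standard to bound it by the error of a suboptimal predictor (Wu and Schaback, 1993; Wendland, 2005), and Lemma 1 does so with the predictor $G(w_i)$. Williams and Vivarelli (2000) and Lederer et al. (2019b) bound the variance using only nearby samples. Curi et al. (2020, Appendix G) show that the posterior standard deviation is Lipschitz in the kernel metric, with no dependence on the sample size. We claim no novelty for the lemma, and our proof relies on none of these results.

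## Appendix B. Theoretical Details

### B.1 Proof of Lemma 1

Let $Z=G(w)-G(w_i)$. Given the data, $Z$ and $G(w)$ differ by the constant $y_i$, so (2) gives $\Sigma_f(w)\preceq\operatorname{Cov}(Z)$. Hence
$$\sigma_f(w)^2\le n_x\operatorname{Tr}\Sigma_f(w)\le n_x^2\big[\kappa(w,w)-2\kappa(w,w_i)+\kappa(w_i,w_i)\big]\le2n_x^2L_\kappa\|w-w_i\|_1 .$$
The first step is Cauchy–Schwarz for the eigenvalues of $\Sigma_f(w)^{1/2}$. The bracket is the prior variance of each coordinate of $Z$. ∎

### B.2 Proof of Theorem 2

**Grid states.** By (5), $\tau\le\sqrt\tau$. So (5) and (6) give
$$LR\le L\big(1+L_f+2\beta_fn_x\sqrt{2L_\kappa C}\big)\sqrt\tau\le a/2<\Delta_i .$$
The denominator in (7) is therefore positive. Clearing it gives
$$\phi(x_i)-\phi(y_i)=k\Delta_i+d(y_i)-d(x_i)>\eta+kLR\ge\eta+L_\phi R. \tag{9}$$
By (1), $\mathbf U_f(x_i,u_i)=\phi(y_i)$, so (9) proves (a).

**All states.** On the event (3), every $w\in\mathcal W$ satisfies $|\phi(\mu_f(w))-\phi(f(w))|\le L_\phi\beta_f\sigma_f(w)$, that is,
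$$\phi(f(w))\le\mathbf U_f(w)\le\phi(f(w))+2L_\phi\beta_f\sigma_f(w). \tag{10}$$
Take $w=(x,u_i)$ with $\|x-x_i\|_1\le\tau$. Then $\|f(w)-y_i\|_1\le L_f\tau$, and $\sigma_f(w)\le\tilde\sigma$ by Lemma 1 and $C\ge1$. Using (10), then (9), then the Lipschitz continuity of $\phi$,
$$\mathbf U_f(w)\ \le\ \phi(y_i)+L_\phi(R-\tau)\ <\ \phi(x_i)-\eta-L_\phi\tau\ \le\ \phi(x)-\eta .$$
Together with the left half of (10), this proves (b). ∎

### B.3 Proof of Corollary 4

Work on the event (3). Theorem 2(b) supplies a control that passes (4). If $u_t$ is any such control, then (10) gives
$$\phi(x_{t+1})\le\mathbf U_f(x_t,u_t)<\max\{\phi(x_t)-\eta,0\}=0. \qquad ∎$$
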